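\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\prooftx}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Average consensus over signed digraphs with few positive edges:
the optimal order of the overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ``repelling'' signed Laplacian on $n$ agents which is normal and achieves
consensus must have at least $n$ positive edges. We determine how far this
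number can drop when normality is relaxed to weight balance, and at what
cost. For every $n\ge2$, two positive edges suffice for average consensus,
all other edges being negative, while one does not. The cost is a transient
growth of the disagreement. Among weight balanced Laplacians which achieve
consensus with at most $k$ positive edges, $2\le k\le n$, and with no
restriction on the size of the weights, the least Euclidean overshoot equals
$(n/k)/\log(2n/k)$ up to absolute constant factors. The same holds in
discrete time. The result also bounds from below the condition number of the
quadratic and polynomial common Lyapunov functions used to certify consensus
under switching.
\end{abstract}

\section{Introduction}

In a network with antagonistic interactions of the ``repelling'' type
\cite{SAB}, a positive edge pulls an agent towards a neighbor and a negative
edge pushes it away. Since only the positive edges favor agreement, one
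expects consensus to require many of them. On undirected graphs this is
true: by the inertia bounds of Bronski and DeVille \cite{BD}, the positive
edges must form a connected spanning subgraph.

For digraphs, Fontan, Wang, Hong, Shi and Altafini \cite{FWHSA} showed that a
weight balanced signed Laplacian $L$ achieves consensus exactly when $-L$ is
Eventually Exponentially Positive (EEP). They also proved that consensus
survives arbitrary switching among finitely many such Laplacians if these are
normal. They then relaxed normality to the existence of a quadratic or
homogeneous polynomial Common Lyapunov Function (CLF). These conditions are
algebraic, and do not say how much antagonism they tolerate. Normality
tolerates rather little: it forces every agent to have a positive incoming
edge (Proposition~\ref{prop:ends}).

The present paper has two goals:
\begin{enumerate}
\item to find the least number of positive edges compatible with average
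consensus once normality is dropped;
\item to find the unavoidable cost of using fewer than $n$ of them.
\end{enumerate}
The least number is two, for every $n\ge2$. We measure the cost by the
overshoot, i.e., the largest factor by which the Euclidean disagreement can
grow before it decays. It equals $1$ in the normal case, and it bounds from
below the conditioning of a Lyapunov function. For weight balanced Laplacians
with at most $k$ positive edges, $2\le k\le n$, the least overshoot is of order
\[
\frac{n/k}{\log(2n/k)} .
\]
The upper and lower bounds differ only by a constant factor. The lower bound
holds for all topologies and all weights. The networks attaining it use
weights of widely different sizes, and we make no claim about their rate of
convergence.

Earlier sufficient conditions typically start from a stable network and bound
the negative weights that can be added to it \cite{SAB,ASMN}. Closer to our
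first goal is the literature on sign patterns. An eventually positive matrix
of order $n\ge2$ has at least $n+1$ positive entries \cite{Berman}, and its
positive part can be reducible for every $n\ge3$ \cite{Berman,Archer1}; see
\cite{Archer2} for EEP matrices. The count $n+1$ includes the diagonal, and
those works neither impose zero row and column sums nor study transients.
Closer to our second goal are the lower bounds on the cost of controlling a
network from few nodes \cite{PZB,SR}. They depend on the location of the
eigenvalues, and hence on the weights. We know of no earlier weight-independent
bound, growing with $n/k$, for the problem considered here.

Several tools are borrowed. The construction uses the separation of time
scales behind the diagonal stabilization theorem of Fisher and Fuller
\cite{FF,Ballantine}. The lower bound uses imaginary powers of accretive
matrices \cite{Kato}, their combination with Mellin inversion as in
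\cite{Cowling}, and a log-determinant potential familiar from least squares
estimation \cite{LW}. Its key step is Lemma~\ref{lem:half}. By the matrix-tree
theorem, a weight balanced diffusion smooths like a symmetric one, up to an
absolute constant, on a subspace of at least half the dimension.

Section~\ref{sec:pre} collects background material. The main results are
stated in Section~\ref{sec:TI}, and are applied to switching networks in
Section~\ref{sec:TV} and to bipartite consensus in Section~\ref{sec:bip}.
The proofs are in the appendices.

\section{Preliminary material}\label{sec:pre}

\noindent\emph{Notations.} We write $\vv e_i$ for the coordinate vectors,
$\one$ for the vector of ones, and $\ii$ for the imaginary unit. Logarithms
are natural. The Euclidean norm and the induced matrix norm are $\|\cdot\|$,
and the Frobenius norm is $\|\cdot\|_F$. For a matrix $X$, $X^*$ is the
conjugate transpose and $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ are the singular
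values. The relation $X\ge0$ is entrywise, while $X\succ0$ and $X\succeq0$
mean positive definite and semidefinite. For $P\succ0$, $\cond(P)$ is the
ratio of the largest to the smallest eigenvalue.

\subsection{Signed Laplacians and eventual positivity}

A signed digraph on $n\ge2$ nodes is given by a matrix
$A\in\mathbb R^{n\times n}$ with zero diagonal. An entry $A_{ij}\neq0$ is an
edge from $j$ to $i$, positive or negative according to its sign. Opposite
edges are counted separately. The signed Laplacian is $L=\diag(A\one)-A$, so
positive edges are the \emph{negative} off-diagonal entries of $L$. It is
weight balanced if $L^\top\one=0$. The matrix $-L$ is EEP if $e^{-Lt}$ is
entrywise positive for all large $t$. A matrix $W$ is Eventually Doubly
Stochastic (EDS) if $W\one=W^\top\one=\one$ and $W^t$ is entrywise positive
for all large integers $t$.

\begin{lemma}[{\cite[Lemmas 4, 5 and Corollaries 1, 3]{FWHSA}}]\label{lem:known}
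For a weight balanced $L$ the following are equivalent:
(i) $-L$ is EEP; (ii) $0$ is a simple eigenvalue of $L$ and all other
eigenvalues have positive real part; (iii) $\dot{\vv x}=-L\vv x$ achieves
consensus. They imply that the digraph is strongly connected. A matrix $W$
with $W\one=W^\top\one=\one$ is EDS iff $1$ is a simple eigenvalue and all
other eigenvalues have modulus less than $1$.
\end{lemma}

In these cases all agents converge to the average of the initial states.

\subsection{Matrix theory}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $X\in\mathbb C^{m\times m}$, and let
$\omega_1\le\dots\le\omega_m$ be the eigenvalues of $(X+X^*)/2$. Then
$\prod_{j\le p}\sigma_j(e^{-X})\le\exp(-\sum_{j\le p}\omega_j)$ for all
$p\le m$. This is the logarithmic norm bound applied to the $p$-th exterior
power, see \cite[Ch.~IX]{Bhatia}.
\item[(F2)] If $N$ is real, $N+N^\top\succeq0$ and $s>0$, then
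$R=s(sI+N)^{-1}$ satisfies $\|2R-I\|\le1$. Equivalently,
$R+R^\top\succeq2R^\top R$. In particular $\|R\|\le1$ and $\|I-R\|\le1$.
\item[(F3)] (Matrix-tree theorem \cite[Ch.~VI]{Tutte}.) Take the Laplacian of
weights $w_{ij}$ on the nodes $0,1,\dots,m$ and delete row and column $0$. The
resulting determinant is $\sum_T\prod_{i=1}^m w_{i,T(i)}$. The sum runs over
the spanning trees of the complete undirected graph, and $T(i)$ is the
neighbor of $i$ on the path to $0$.
\end{itemize}

\section{Time-invariant signed digraphs with few positive edges}\label{sec:TI}

\subsection{Problem formulation}

Let $\mathcal L(n,k)$ be the set of weight balanced $n\times n$ signed
Laplacians $L$ which have at most $k$ positive edges and for which $-L$ is EEP.

\begin{definition}[Overshoot]
For $L\in\mathcal L(n,k)$ let $\gamma(L)=\sup_{t\ge0}\|e^{-Lt}\|$, and let
$\gamma^\star(n,k)=\inf\{\gamma(L):L\in\mathcal L(n,k)\}$.
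\end{definition}

By weight balance, ${\rm span}(\one)$ and its orthogonal complement are both
invariant under $L$. Hence $\gamma(L)\ge1$ is the supremum of
$\|\delta(t)\|/\|\delta(0)\|$ over all solutions of $\dot{\vv x}=-L\vv x$ and
all $t\ge0$, where $\delta=\vv x-\one\one^\top\vv x/n$ is the disagreement.

\medskip
\textbf{Problem of interest}: decide when $\mathcal L(n,k)$ is nonempty, and
determine the size of $\gamma^\star(n,k)$.
\medskip

The two ends of the range are elementary.

\begin{proposition}\label{prop:ends}
Let $n\ge2$.
\begin{enumerate}
\item $\mathcal L(n,1)$ is empty.
\item If $L\in\mathcal L(n,k)$ has $\gamma(L)=1$, in particular if $L$ is
normal, then a positive edge enters every node, so $k\ge n$. The directed
cycle with unit weights has $k=n$ and $\gamma(L)=1$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:low} for the proof.

\subsection{Continuous-time case}

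Without normality, an agent can be brought to agreement although all its
edges are negative.

\begin{example}\label{ex:four}\upshape
The weight balanced Laplacian
\[
L=\begin{bmatrix}
147&29&-180&4\\
-226&-44&270&0\\
75&15&-90&0\\
4&0&0&-4
\end{bmatrix}
\]
has only the positive edges $3\to1$ and $1\to2$. Agent $4$ interacts with
agent $1$ alone, and the two repel each other. We have
$\det(\lambda I+L)=\lambda(\lambda^3+9\lambda^2+198\lambda+1440)$ and
$9\cdot198>1440$. By the Routh--Hurwitz test, $L\in\mathcal L(4,2)$.
\hfill$\square$
\end{example}

The same two edges can serve any number of agents.

\begin{theorem}\label{thm:two}
For every $n\ge3$ there is $L\in\mathcal L(n,2)$, with real eigenvalues, such
that $\gamma(L)\le42\,n/\log n$.
\end{theorem}
The construction is given in Appendix~\ref{app:up}.

No choice of topology or weights improves this order of growth. This follows
from the next theorem, which only counts the agents touched by positive edges.

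\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $L$ be a
weight balanced signed Laplacian on $n$ nodes with $-L$ EEP. If exactly $h<n$
nodes are endpoints of positive edges, then
\[
\gamma(L)\ge c\,\frac{n-h}{h\log(n/h)} .
\]
\end{theorem}
See Appendix~\ref{app:low} for the proof.

\begin{remark}\upshape
The constant $c$ produced by the proof is extremely small, so
Theorem~\ref{thm:low} should be read as a statement on the order of growth.
If $A_{ij}=A_{ji}$ among the $n-h$ remaining nodes, the proof gives $c=1/6200$.
\end{remark}

Our main result covers the whole range of $k$. Let $\varphi(x)=x/\log(2x)$ for
$x\ge1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c'>0$ such that, for all $2\le k\le n$,
\[
c'\,\varphi(n/k)\le\gamma^\star(n,k)\le252\,\varphi(n/k).
\]
\end{theorem}

\begin{corollary}\label{cor:count}
For $n\ge2$ and $M\ge1$, the least $k$ for which some $L\in\mathcal L(n,k)$ has
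$\gamma(L)\le M$ is within absolute constant factors of
\[
1+\frac{n}{M\log(2M)} .
\]
\end{corollary}
Both statements are proved in Appendix~\ref{app:up}. In particular, a bounded
overshoot requires a number of positive edges linear in $n$, as normality does.

\subsection{Discrete-time case}

For the protocol $\vv x(t+1)=W\vv x(t)$, the positive edges are the positive
off-diagonal entries of $W$. The optimal overshoot is unchanged.

\begin{corollary}\label{cor:DT}
Let $2\le k\le n$. The infimum of $\sup_{t\in\mathbb Z,\,t\ge0}\|W^t\|$ over
the $n\times n$ EDS matrices with at most $k$ positive off-diagonal entries
equals $\gamma^\star(n,k)$.
\end{corollary}
See Appendix~\ref{app:cor} for the proof.

\section{Consequences for time-varying signed digraphs}\label{sec:TV}

Let $\mathbb L$ be a finite set of weight balanced Laplacians whose negatives
are EEP, and let the network switch arbitrarily in $\mathbb L$. Constant
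switching signals are admissible. So a single member with at most $k$ positive
edges forces a worst-case overshoot of at least $\gamma^\star(n,k)$.

This limits the CLF tests of \cite[Theorem 9 and Corollary 6]{FWHSA}. Let the
rows of $Q\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of
${\rm span}(\one)^\perp$. For $r\ge1$, let $\hat Q$ be the $r$-fold Kronecker
product of $Q$ and $\hat L$ the $r$-fold Kronecker sum of $L$. The test of
degree $2r$ asks for $\hat P\succ0$ such that
\begin{equation}\label{eq:LMI}
\hat Q(\hat L\hat P+\hat P\hat L^\top)\hat Q^\top\succ0
\qquad\text{for all }L\in\mathbb L .
\end{equation}
Normal Laplacians pass it with $r=1$ and $\hat P=I$. Thus
$\cond(\hat P)^{1/(2r)}$ measures how far a certificate is from the one given
by normality.

\begin{corollary}\label{cor:CLF}
Let $2\le k\le n$.
\begin{enumerate}
\item If $\mathbb L$ contains a member of $\mathcal L(n,k)$, then for every $r$
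each solution of \eqref{eq:LMI} satisfies
\[
\cond(\hat P)^{1/(2r)}\ge\gamma^\star(n,k)\ge c'\varphi(n/k).
\]
\item For every $\eta>0$ there are $L_0\in\mathcal L(n,k)$, $r\ge1$ and
$\hat P\succ0$ with $\cond(\hat P)^{1/(2r)}\le\gamma^\star(n,k)+\eta$, such that
\eqref{eq:LMI} holds whenever all members of $\mathbb L$ are close enough to
$L_0$.
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:cor} for the proof. The bound is therefore optimal when
the degree is free. We do not claim that it is optimal for a fixed degree.

\section{Extension to bipartite consensus}\label{sec:bip}

Bipartite consensus is obtained in \cite{FWHSA} from $L_b=SLS$, where
$S=\diag(s_1,\dots,s_n)$ and $s_i=\pm1$. Since $S$ is orthogonal,
$\|e^{-L_bt}\|=\|e^{-Lt}\|$. Theorems~\ref{thm:two}--\ref{thm:main} therefore
apply to $L_b$ when $L$ is weight balanced. The edges to be counted are those
that agree with the bipartition: positive edges inside a group, and negative
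edges between the two groups.

\section{Conclusions}

For weight balanced signed digraphs, eventual positivity reaches much further
than normality: it needs two positive edges instead of $n$. Between these
extremes, the least overshoot with $k$ positive edges is of order
$(n/k)/\log(2n/k)$. We leave open the corresponding trade-offs for Laplacians
that are not weight balanced, for weights confined to a given range, and for
the condition number of quadratic CLFs.

\appendices

\section{Lower bounds}\label{app:low}

\prooftx{Proposition~\ref{prop:ends}}
1) The trace of $L$ is the sum of all edge weights, and it is positive by
Lemma~\ref{lem:known}. So there is a positive edge, entering some node $i$.
Suppose it is the only one. By weight balance, the weights entering $i$ have
the same sum as those leaving $i$, and this sum is at most $0$. All edges not
entering $i$ are negative. Hence $\tr L\le0$, a contradiction.

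2) If $L$ is normal, then $\|e^{-Lt}\|$ is the spectral radius of $e^{-Lt}$,
which is $1$. This covers the directed cycle. If $\gamma(L)=1$, differentiating
$\|e^{-Lt}\vv e_i\|^2$ at $t=0$ gives $L_{ii}=\sum_jA_{ij}\ge0$. By strong
connectivity some edge enters $i$, so some positive edge does.
\eop

For a symmetric $N\succ0$ we have $\|t^2N^2e^{-Nt}\|\le4/e^2$. Without symmetry
there is no such bound, since eigenvalues may have arguments close to
$\pm\pi/2$. The next lemma recovers it on half of the space.

\begin{lemma}\label{lem:half}
There is an absolute constant $C_0$ with the following property. Let
$N\in\mathbb R^{m\times m}$ satisfy $N+N^\top\succ0$ and
$\det N\le\det(N+N^\top)$. Then there is $U\in\mathbb C^{m\times d}$, with
$U^*U=I$ and $d\ge m/2$, such that for all $t>0$
\[
\|t^2N^2e^{-Nt}U\|\le C_0,\qquad\|U^*t^2N^2e^{-Nt}\|\le C_0 .
\]
\end{lemma}

\prooftx{Lemma~\ref{lem:half}}
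Put $H=(N+N^\top)/2$. The eigenvalues $\mu_1,\dots,\mu_m$ of $N$ have positive
real part, so $\det N=\prod_j|\mu_j|$ and the principal logarithm $\log N$ is
real. Define the Hermitian matrix
\[
\Omega=\frac\pi2I+\frac{\log N-(\log N)^\top}{2\ii}.
\]

\emph{Step 1: the eigenvalues of $\Omega$.} We have
\[
\log N+\frac{\ii\pi}{2}I=\log(\ii N)
=\int_0^\infty\big[(1+s)^{-1}I-(sI+\ii N)^{-1}\big]ds .
\]
Applying $X\mapsto(X-X^*)/(2\ii)$ gives
\[
\Omega=\int_0^\infty\big[(sI+\ii N)^{-1}\big]^*H(sI+\ii N)^{-1}ds\succ0 .
\]
The entrywise conjugate of $\Omega$ is $\pi I-\Omega$. So the eigenvalues
$\omega_1\le\dots\le\omega_m$ of $\Omega$ lie in $(0,\pi)$.

Take a Schur decomposition $H^{1/2}NH^{-1/2}=V\Delta V^*$, with $V$ unitary and
$\Delta$ upper triangular of diagonal $\mu_1,\dots,\mu_m$. With
$Y(s)=(sI+\ii\Delta)^{-1}$,
\[
\Omega=H^{1/2}V\Big(\int_0^\infty Y(s)^*Y(s)\,ds\Big)V^*H^{1/2}.
\]
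The integral is the Gram matrix of the columns of $Y$ in
$L^2((0,\infty);\mathbb C^m)$. Its determinant is the product of the squared
distances of each column from the span of the previous ones. The $j$-th entry
of column $j$ is $(s+\ii\mu_j)^{-1}$, and the $j$-th entry of the previous
columns vanishes. So the $j$-th squared distance is at least
$\int_0^\infty(s+|\mu_j|)^{-2}ds=1/|\mu_j|$. Therefore
\[
\det\Omega\ge\det H/\det N\ge2^{-m}.
\]
Since $\omega_j<\pi$, we get $\omega_1\cdots\omega_p\ge(2\pi)^{-m}\ge e^{-2m}$
for every $p\le m$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:mean}
(\omega_1+\dots+\omega_p)/p\ge e^{-2m/p}.
\end{equation}

\emph{Step 2: the subspace.} Write $N^{\ii\tau}=\exp(\ii\tau\log N)$, and let
$X(\tau)=e^{-\pi\tau/2}N^{\ii\tau}$ for $\tau\ge0$. The generator of this
semigroup has Hermitian part $-\Omega$. By (F1) and \eqref{eq:mean},
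$\|X(\tau)\|\le1$ and
\[
\sigma_p(X(\tau))\le\exp(-\tau e^{-2m/p}).
\]
For $j\ge0$ set $\epsilon_j=2^{-j-4}$, $p_j=\lceil\epsilon_jm\rceil$ and
$\tau_j=e^{4/\epsilon_j}$. Then $\tau_0=e^{64}$, $\tau_{j+1}=\tau_j^2$, and
\[
\sigma_{p_j}(X(\tau_j))\le e^{-\sqrt{\tau_j}}\le\tau_j^{-6}=\tau_{j+1}^{-3}.
\]
So $\|X(\tau_j)\vv u\|\le\tau_{j+1}^{-3}\|\vv u\|$ on a subspace of codimension
$p_j-1<\epsilon_jm$. The intersection $\mathcal U$ of these subspaces has
codimension at most $m/8$. Since $\|X(\tau)\vv u\|$ is nonincreasing in $\tau$,
\begin{equation}\label{eq:imag}
\|N^{\ii\tau}\vv u\|\le e^{\pi|\tau|/2}\min\{1,(\tau_0/|\tau|)^3\}\,\|\vv u\|
\end{equation}
for $\vv u\in\mathcal U$ and $\tau>0$. By conjugation, \eqref{eq:imag} holds
for $\tau<0$ on $\overline{\mathcal U}$. The matrix $N^\top$ satisfies the same
hypotheses and yields two more subspaces. Let the columns of $U$ be an
orthonormal basis of the intersection of all four. Then $d\ge m/2$, and on the
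range of $U$ the bound \eqref{eq:imag} holds for both $N$ and $N^\top$ and for
all $\tau\neq0$.

\emph{Step 3: Mellin inversion.} For ${\rm Re}\,z>0$,
\[
z^2e^{-z}=\frac1{2\pi}\int_{\mathbb R}\Gamma(2+\ii\tau)z^{-\ii\tau}d\tau,
\qquad
|\Gamma(2+\ii\tau)|^2=\frac{\pi\tau(1+\tau^2)}{\sinh\pi\tau}.
\]
The integral converges locally uniformly in $z$, so we may substitute $z=tN$.
As $|t^{-\ii\tau}|=1$, \eqref{eq:imag} gives
\[
\|t^2N^2e^{-Nt}U\|\le\frac1{2\pi}\int_{\mathbb R}|\Gamma(2+\ii\tau)|\,
e^{\pi|\tau|/2}\min\{1,(\tau_0/|\tau|)^3\}\,d\tau=:C_0 .
\]
The integrand is $O(|\tau|^{-3/2})$ at infinity, so $C_0<\infty$. The second
inequality is the adjoint of the first one for $N^\top$.
\eop

\prooftx{Theorem~\ref{thm:low}}
Write $\gamma=\gamma(L)$, $E(t)=e^{-Lt}$ and $m=n-h$. By
Proposition~\ref{prop:ends}, $h\ge2$. Listing the endpoints of the positive
edges first,
\[
L=\begin{bmatrix}\ast&\tilde B^\top\\ B&-N\end{bmatrix},
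\qquad B,\tilde B\in\mathbb R^{m\times h},\quad B,\tilde B\ge0 .
\]
The off-diagonal entries of $N$ are nonpositive, $N\one=B\one$ and
$N^\top\one=\tilde B\one$. With $J_0=[\,I_h\ \ 0\,]$ and $J=[\,0\ \ I_m\,]$,
\begin{equation}\label{eq:syl}
BJ_0=JL+NJ .
\end{equation}

\emph{Step 1: Lemma~\ref{lem:half} applies to $N$.} Merge the first $h$ nodes
into one node $0$. Put $w_{ij}=-N_{ij}$ for distinct $i,j\in\{1,\dots,m\}$,
$w_{i0}=[B\one]_i$ and $w_{0i}=[\tilde B\one]_i$. These weights are
nonnegative. After deleting row and column $0$, the Laplacian of the weights
$w_{ij}$ is $N$, and that of the weights $w_{ij}+w_{ji}$ is $N+N^\top$. The
latter undirected graph is connected by Lemma~\ref{lem:known}, so
$N+N^\top\succ0$. Comparing the two sums in (F3) term by term gives
$\det N\le\det(N+N^\top)$. Let $U$ and $d$ be as in Lemma~\ref{lem:half}.

For $s>0$ define
\begin{gather*}
R_s=s(sI+N)^{-1},\qquad K_s=s(sI+L)^{-1},\qquad F_s=(sI+N)^{-1}B,\\
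G_s=I_h+F_s^\top F_s,\qquad D_s=R_sF_sG_s^{-1/2}.
\end{gather*}
The Laplacian $L^\top$ has the same $\gamma$ and the same block form, with
$N^\top,\tilde B$ in place of $N,B$. Let $\tilde G_s,\tilde D_s$ be the
corresponding matrices for $L^\top$.

\emph{Step 2: a log-determinant bound.} We have
$s\,\frac{d}{ds}F_s=-R_sF_s$. By (F2),
\[
-s\,\frac{d}{ds}G_s=F_s^\top(R_s+R_s^\top)F_s\succeq2(R_sF_s)^\top R_sF_s .
\]
Hence $-s\frac{d}{ds}\log\det G_s\ge2\|D_s\|_F^2$. As $s\to\infty$,
$G_s\to I_h$. As $s\to0$, $F_s$ tends to $F_0=N^{-1}B$. This matrix is
nonnegative, because $N^{-1}=\int_0^\infty e^{-Nt}dt\ge0$, and
$F_0\one=\one$. So $\|F_0\|_F^2\le m$, $\tr G_0\le n$ and
$\det G_0\le(n/h)^h$. Integrating,
\begin{equation}\label{eq:pot}
\int_0^\infty\|D_s\|_F^2\,\frac{ds}{s}\le\frac h2\log\frac nh .
\end{equation}
The same bound holds for $\tilde D_s$.

\emph{Step 3: use of the overshoot.} From \eqref{eq:syl} and
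$LK_s=s(I-K_s)$ we get
$F_sJ_0K_s=R_sJ(I-K_s)+(I-R_s)JK_s$. Thus
\[
\begin{bmatrix}I_h\\F_s\end{bmatrix}J_0K_s
=\begin{bmatrix}0&0\\0&R_s\end{bmatrix}
+\begin{bmatrix}I_h&0\\0&I-2R_s\end{bmatrix}K_s .
\]
Multiply on the left by $G_s^{-1/2}[\,I_h\ \ F_s^\top\,]$, which has norm $1$.
By (F2), this gives $G_s^{1/2}J_0K_s=X_0+X_1K_s$ with
$\|X_0\|,\|X_1\|\le1$. The same argument for $L^\top$, transposed, gives
$K_sJ_0^\top\tilde G_s^{1/2}=Y_0+K_sY_1$ with $\|Y_0\|,\|Y_1\|\le1$.

Since $K_s=\int_0^\infty se^{-su}E(u)\,du$, each of $E(t)$, $K_sE(t)$ and
$K_s^2E(t)$ is an average of matrices $E(u)$, $u\ge0$. Each therefore has norm
at most $\gamma$, and
\begin{equation}\label{eq:Z}
Z_s(t):=G_s^{1/2}J_0K_sE(t)K_sJ_0^\top\tilde G_s^{1/2}
\quad\text{satisfies}\quad\|Z_s(t)\|\le4\gamma\quad(t\ge0).
\end{equation}

\emph{Step 4: an integral identity.} By \eqref{eq:syl},
$\frac{d}{dt}\big(e^{-Nt}JE(t)\big)=-e^{-Nt}BJ_0E(t)$. As $E(t)$ is bounded and
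$e^{-Nt}$ decays exponentially,
\[
J=\int_0^\infty e^{-Nt}BJ_0E(t)\,dt .
\]
Substitute $E(t)=K_sE(t)-s^{-1}\frac{d}{dt}K_sE(t)$ and integrate by parts:
\begin{equation}\label{eq:parts}
J=s^{-1}BJ_0K_s+(I-N/s)\int_0^\infty e^{-Nt}BJ_0K_sE(t)\,dt .
\end{equation}
Put $\Psi_s=R_s^3(I-R_s)^2$. Define a matrix-valued measure on $[0,\infty)$ by
\[
\nu_s(dt)=(I-R_s)^2\big[R_s\,\delta_0(dt)+s(2R_s-I)e^{-Nt}\,dt\big],
\]
where $\delta_0$ is the unit mass at $0$. Multiply \eqref{eq:parts} by
$\Psi_s$, and use $B=sR_s^{-1}F_s$ and $I-N/s=(2R_s-I)R_s^{-1}$. This gives
\[
\Psi_sJ=\int\nu_s(dt)\,D_sG_s^{1/2}J_0K_sE(t).
\]
The same identity for $L^\top$, transposed, reads
\[
J^\top\Psi_s=\int E(t')K_sJ_0^\top\tilde G_s^{1/2}\tilde D_s^\top\,\nu_s(dt').
\]
Since $JJ^\top=I_m$, their product is
\begin{equation}\label{eq:id}
\Psi_s^2=\iint\nu_s(dt)\,D_sZ_s(t+t')\tilde D_s^\top\,\nu_s(dt').
\end{equation}

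\emph{Step 5: taking traces.} All factors of $\nu_s$ commute, and
$(I-R_s)^2=R_s^2N^2/s^2$. By (F1), (F2) and Lemma~\ref{lem:half}, both
$\int\|U^*\nu_s(dt)\|$ and $\int\|\nu_s(dt)U\|$ are at most
\[
1+\int_0^\infty s\min\{1,C_0/(st)^2\}\,dt=1+2\sqrt{C_0}=:C_1 .
\]
Using \eqref{eq:Z}, \eqref{eq:id} and $|\tr(XY)|\le\|X\|_F\|Y\|_F$, we obtain
\begin{equation}\label{eq:trace}
|\tr(U^*\Psi_s^2U)|\le4\gamma C_1^2\,\|D_s\|_F\|\tilde D_s\|_F .
\end{equation}
Now $\Psi_s^2=\psi(N/s)$ with $\psi(z)=z^4/(1+z)^{10}$. For $z>0$,
\[
\int_0^\infty\psi(z/s)\,\frac{ds}{s}=\frac{3!\,5!}{9!}=\frac1{504}.
\]
By analytic continuation this holds for ${\rm Re}\,z>0$, with locally uniform
convergence. So $\int_0^\infty\Psi_s^2\,ds/s=I/504$. Integrate \eqref{eq:trace}
against $ds/s$, and apply the Cauchy--Schwarz inequality and \eqref{eq:pot}:
\[
\frac{d}{504}\le2\gamma C_1^2\,h\log\frac nh .
\]
As $d\ge(n-h)/2$, the theorem holds with $c=1/(2016\,C_1^2)$. If $N$ is
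symmetric we may take $U=I$, $d=m$ and $C_0=4/e^2$, and then
$1008\,C_1^2<6200$.
\eop

\section{Constructions}\label{app:up}

The Laplacians are built as sums of rank one terms of rapidly decreasing size.
Given pairs of vectors $(\vv a_1,\vv b_1),\dots,(\vv a_d,\vv b_d)$ in
$\mathbb R^n$, let $\mathsf A_j=[\vv a_1\cdots\vv a_j]$ and
$\mathsf B_j=[\vv b_1\cdots\vv b_j]$. Put $\Pi_0=I$ and, when the inverse exists,
\[
\Pi_j=I-\mathsf A_j(\mathsf B_j^\top\mathsf A_j)^{-1}\mathsf B_j^\top .
\]
This is the projection onto $\ker\mathsf B_j^\top$ along the range of
$\mathsf A_j$. We call $\vv b_j^\top\Pi_{j-1}\vv a_j$ the \emph{pivot} of the
$j$-th pair. By the Schur complement formula,
$\det(\mathsf B_j^\top\mathsf A_j)$ is the product of the first $j$ pivots. So
the projections are defined as long as the pivots are nonzero.

The eigenvalue part of the next lemma is the theorem of \cite{FF,Ballantine}.
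We repeat the argument in order to track the norm.

\begin{lemma}\label{lem:stack}
Suppose all pivots are positive, and let $\eta>0$. Then there are
$\varepsilon_1,\dots,\varepsilon_d>0$, with
$\varepsilon_{j+1}\le\eta\varepsilon_j$, such that
$X=\sum_j\varepsilon_j\vv a_j\vv b_j^\top$ has rank $d$, has $d$ distinct
positive eigenvalues, and satisfies
\[
\sup_{t\ge0}\|e^{-Xt}\|\le\max_{0\le j\le d}\|\Pi_j\|+\eta .
\]
\end{lemma}

\prooftx{Lemma~\ref{lem:stack}}
The sum of the first $j$ terms is
$X_j=\mathsf A_j\mathsf D_j\mathsf B_j^\top$, where
$\mathsf D_j=\diag(\varepsilon_1,\dots,\varepsilon_j)$. It has rank $j$. Its
nonzero eigenvalues are the $j$ eigenvalues of
$\mathsf D_j\mathsf B_j^\top\mathsf A_j$, whose product is positive. Its kernel
and range are complementary, and its spectral projection at $0$ is $\Pi_j$.

We claim that for every $\zeta>0$ the coefficients can be chosen, with the
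required ratios, so that $X_j$ has eigenvalues
$\lambda_1>\dots>\lambda_j>0$ whose spectral projections satisfy
$\|P_i-(\Pi_{i-1}-\Pi_i)\|\le\zeta$. For $j=1$ we have $P_1=I-\Pi_1$. For
$j>1$, apply the claim to $X_{j-1}$ with $\zeta/(2j)$, and let
$\varepsilon_j\to0$. The $j-1$ simple positive eigenvalues of $X_{j-1}$ stay
real, and they and their projections vary continuously. The remaining nonzero
eigenvalue tends to $0$, and it is positive because the product of all $j$ is.
Its projection is $I-\Pi_j-\sum_{i<j}P_i$, which is within $\zeta$ of
$\Pi_{j-1}-\Pi_j$ for small $\varepsilon_j$. This proves the claim.

For $j=d$, the matrix $e^{-Xt}=\Pi_d+\sum_ie^{-\lambda_it}P_i$ is within
$d\zeta$ of
\[
e^{-\lambda_1t}\Pi_0+\sum_{i=1}^{d-1}
\big(e^{-\lambda_{i+1}t}-e^{-\lambda_it}\big)\Pi_i
+\big(1-e^{-\lambda_dt}\big)\Pi_d ,
\]
a convex combination of the $\Pi_i$. Take $\zeta=\eta/d$.
\eop

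\prooftx{Theorem~\ref{thm:two}}
\emph{Step 1: the pairs.} Let $m=n-3$ and $\theta=(\log n)/(10n)$, so that
$\theta\le1/(10e)$. Put $c_j=\theta(1+\theta)^j$ and, for $1\le j\le m$,
\[
x_j=(-1)^{\lfloor j/2\rfloor}\sqrt{c_{j-1}+c_j},\qquad y_j=(-1)^jx_j .
\]
Then
\[
x_j^2\le2\theta e^{\theta n}=\frac{\log n}{5n^{0.9}}\le\frac{1}{4.5\,e}<\frac19 .
\]
Consider the following mutually orthogonal vectors, padded with zeros to
length $n$:
\[
\vv f=\frac{(2,-3,1)^\top}{\sqrt{14}},\qquad
\vv g=\frac{(4,1,-5)^\top}{\sqrt{42}},\qquad
\vv z=\frac{(1,1,1)^\top}{3}.
\]
Since $\|\vv f\|=\|\vv g\|=1$, the vectors $\vv p_j=\vv z+x_j\vv f$ and
$\vv q_j=\vv z-y_j\vv g$ are nonnegative, with entries summing to $1$. We use
$n-1$ pairs, numbered from $0$:
\begin{align*}
\vv a_0&=\vv f,&\vv b_0&=\vv g+\theta\vv f,\\
\vv a_j&=\vv q_j-\vv e_{j+3},&\vv b_j&=\vv e_{j+3}-\vv p_j\qquad(1\le j\le m),\\
\vv a_{m+1}&=(-1)^{m+1}\vv g,&\vv b_{m+1}&=\vv f .
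\end{align*}
All these vectors are orthogonal to $\one$. Hence
$L=\sum_j\varepsilon_j\vv a_j\vv b_j^\top$ is a weight balanced Laplacian.

\emph{Step 2: the signs.} Outside the leading $3\times3$ block, the
off-diagonal entries of $L$ are zeros or entries of $\varepsilon_j\vv p_j$ and
$\varepsilon_j\vv q_j$. They are nonnegative, so they give no positive edge.
On the first three coordinates, $\vv a_0$ has signs $(+,-,+)$ and $\vv b_0$ has
signs $(+,+,-)$. If $0<\varepsilon_{j+1}\le\eta\varepsilon_j$ with $\eta$ small,
the leading block of $L$ has the signs of $\vv a_0\vv b_0^\top$, namely
\[
\begin{bmatrix}+&+&-\\-&-&+\\+&+&-\end{bmatrix}.
\]
The only positive edges are then $3\to1$ and $1\to2$.

\emph{Step 3: an alternating determinant.} For $0\le j\le m$ let
\[
\vv u_j=\sum_{i=1}^{j+3}\vv e_i,\qquad
\vv r_j=\vv f-\theta\vv g+\sum_{i=1}^jx_i\vv e_{i+3},\qquad
\vv l_j=-\vv g+\sum_{i=1}^jy_i\vv e_{i+3}.
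\]
The vectors $\vv b_0,\dots,\vv b_j$ are orthogonal to $\vv u_j$ and $\vv r_j$.
The vectors $\vv a_0,\dots,\vv a_j$ are orthogonal to $\vv u_j$ and $\vv l_j$.
From $\vv l_0^\top\vv r_0=c_0$ and $x_iy_i=(-1)^i(c_{i-1}+c_i)$ we get
$\vv l_j^\top\vv r_j=(-1)^jc_j$.

Let $\alpha_j$ and $\beta_j$ be the sums of $x_i$ over the even and the odd
indices in $\{1,\dots,j\}$, respectively. Then
\[
M_j:=[\vv u_j\ \vv l_j]^\top[\vv u_j\ \vv r_j]
=\begin{bmatrix}j+3&\alpha_j+\beta_j\\ \alpha_j-\beta_j&(-1)^jc_j\end{bmatrix},
\qquad
\kappa_j:=\frac{\det M_j}{j+3}=(-1)^jc_j-\frac{\alpha_j^2-\beta_j^2}{j+3}.
\]
The terms of each of the sums $\alpha_j,\beta_j$ alternate in sign and increase
in modulus. So for $j\ge1$ we have $|\alpha_j|,|\beta_j|\le|x_j|$ and
$|\alpha_j^2-\beta_j^2|\le x_j^2\le2c_j$. Together with $\kappa_0=c_0$, this
gives
\begin{equation}\label{eq:kappa}
(-1)^j\kappa_j\ge c_j/2\qquad(0\le j\le m).
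\end{equation}

\emph{Step 4: the pivots.} Let $T_j$ be the projection associated with the
pairs $0,\dots,j$. The pivot of pair $0$ is $\theta>0$. Suppose the pairs
$0,\dots,j$ have positive pivots, where $j\le m$. Then
\begin{equation}\label{eq:T}
T_j=[\vv u_j\ \vv r_j]M_j^{-1}[\vv u_j\ \vv l_j]^\top
+\sum_{i>j+3}\vv e_i\vv e_i^\top .
\end{equation}
Indeed, the right-hand side is a projection of rank $n-j-1$ which annihilates
$\vv a_0,\dots,\vv a_j$ and has range orthogonal to $\vv b_0,\dots,\vv b_j$.

For $1\le j\le m$ we have $M_j=M_{j-1}+[\,1\ \ y_j\,]^\top[\,1\ \ x_j\,]$. By
induction, using \eqref{eq:T} for $j-1$, the pivot of pair $j$ is
\[
\vv b_j^\top T_{j-1}\vv a_j
=-1-[\,1\ \ x_j\,]M_{j-1}^{-1}[\,1\ \ y_j\,]^\top
=-\frac{\det M_j}{\det M_{j-1}},
\]
and this is positive by \eqref{eq:kappa}.

Let $\bar{\vv r}_j,\bar{\vv l}_j$ be the components of $\vv r_j,\vv l_j$
orthogonal to $\vv u_j$. Then $\bar{\vv l}_j^\top\bar{\vv r}_j=\kappa_j$, and
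\eqref{eq:T} becomes
\begin{equation}\label{eq:T2}
T_j=\frac{\vv u_j\vv u_j^\top}{j+3}
+\frac{\bar{\vv r}_j\bar{\vv l}_j^\top}{\kappa_j}
+\sum_{i>j+3}\vv e_i\vv e_i^\top .
\end{equation}
Since $\vv f^\top\bar{\vv r}_m=1$ and $\bar{\vv l}_m^\top\vv g=-1$, the last
pivot is $(-1)^m/\kappa_m>0$. So the $\vv a_j$ and the $\vv b_j$ are two bases
of ${\rm span}(\one)^\perp$, and $T_{m+1}=\one\one^\top/n$.

\emph{Step 5: the norms.} For $0\le j\le m$,
\[
\|\vv l_j\|^2\le\|\vv r_j\|^2\le1+\theta^2+2\sum_{i=1}^jc_i
\le2(1+\theta)^{j+1}.
\]
The three terms of \eqref{eq:T2} act on mutually orthogonal subspaces. By
\eqref{eq:kappa},
\[
\|T_j\|\le\max\Big\{1,\frac{\|\vv r_j\|\|\vv l_j\|}{|\kappa_j|}\Big\}
\le\frac{4(1+\theta)}{\theta}\le41.5\,\frac{n}{\log n}.
\]
Apply Lemma~\ref{lem:stack} with $\eta\le1$ small enough for Step 2. The
resulting $L$ has $n-1$ positive eigenvalues, so $L\in\mathcal L(n,2)$ by
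Lemma~\ref{lem:known}, and $\gamma(L)\le42\,n/\log n$.
\eop

\prooftx{Theorem~\ref{thm:main}}
For the lower bound, let $L\in\mathcal L(n,k)$, so that $h\le2k$. The function
$(x-1)/\log x$ increases for $x>1$. If $n\ge4k$, Theorem~\ref{thm:low} gives
\[
\gamma(L)\ge c\,\frac{n/(2k)-1}{\log(n/(2k))}\ge\frac c4\,\varphi(n/k).
\]
If $n<4k$, then $\varphi(n/k)\le2\le2\gamma(L)$. Take $c'=\min\{c/4,1/2\}$.

For the upper bound, the case $n=2$ is settled by the directed cycle. Let
$n\ge3$ and $\ell=\lfloor(k+2)/4\rfloor$. Then $\ell\ge k/5$ and $n\ge3\ell$.
Split the nodes into $\ell$ groups whose sizes differ by at most one. These
sizes lie between $3$ and $6n/k$.

List the pairs from the proof of Theorem~\ref{thm:two} for the first group,
then for the second, and so on. The projections are block diagonal and the
pivots are unchanged. Next append $\ell-1$ pairs
$\vv a=\vv b=\vv e_i-\vv e_{i'}$, with $i,i'$ in consecutive groups. Before each
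of these pairs, the projection $\Pi$ is the orthogonal projection onto the
vectors that are constant on each current group. The pivot is
$\|\Pi\vv a\|^2>0$, and the pair merges two groups. There are $n-1$ pairs in all.

Lemma~\ref{lem:stack} with small $\eta$ gives a weight balanced $L$ with $n-1$
positive eigenvalues and $2\ell+2(\ell-1)\le k$ positive edges. Since $x/\log x$
increases for $x\ge3$,
\[
\gamma(L)\le42\,\frac{6n/k}{\log(6n/k)}\le252\,\varphi(n/k).
\]
\eop

\prooftx{Corollary~\ref{cor:count}}
The least $k$ lies in $[2,n]$ by Proposition~\ref{prop:ends}. Put $x=n/k$ and
$y=M/c'$. Theorem~\ref{thm:main} gives $x\le y\log(2x)\le y\sqrt{2x}$. Hence
$x\le2y^2$, and so $x\le2y\log(2y)$. This is the lower bound on $k$.

Conversely, put $x_0=M\log(2M)/504$. If $M$ exceeds a suitable absolute
constant, then $x_0\ge1$ and $\varphi\le M/252$ on $[1,x_0]$. In that case the
Laplacian just constructed, with $k=\max\{2,\lceil n/x_0\rceil\}$, has
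$\gamma(L)\le M$. For smaller $M$, use the directed cycle.
\eop

\section{Discrete time and common Lyapunov functions}\label{app:cor}

For a weight balanced $L$ put $\bar L=QLQ^\top$. Then $QL=\bar LQ$. If $-L$ is
EEP, then $-\bar L$ is Hurwitz and $\gamma(L)=\sup_{t\ge0}\|e^{-\bar Lt}\|$.

\prooftx{Corollary~\ref{cor:DT}}
If $W$ is as in the statement, then $L=I-W\in\mathcal L(n,k)$ by
Lemma~\ref{lem:known}. The matrix $e^{-Lt}=e^{-t}\sum_jt^jW^j/j!$ is an average
of powers of $W$. Hence $\sup_j\|W^j\|\ge\gamma(L)\ge\gamma^\star(n,k)$.

Conversely, let $L\in\mathcal L(n,k)$ and $W=I-\eta L$. For small $\eta>0$, $W$
is EDS by Lemma~\ref{lem:known}, with the same positive edges as $L$. We have
$QW^jQ^\top=e^{-j\eta\bar L_\eta}$, where
$\bar L_\eta=-\eta^{-1}\log(I-\eta\bar L)\to\bar L$ as $\eta\to0$. The map
$X\mapsto\sup_{t\ge0}\|e^{Xt}\|$ is continuous on the Hurwitz matrices, because
their exponential decay is locally uniform. Therefore
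$\limsup_{\eta\to0}\sup_j\|W^j\|\le\gamma(L)$.
\eop

\prooftx{Corollary~\ref{cor:CLF}}
Let $L\in\mathcal L(n,k)$, and let $X$ be the $r$-fold Kronecker sum of
$\bar L$. Then $\hat Q\hat L=X\hat Q$, and $e^{-Xt}$ is the $r$-fold Kronecker
product of $e^{-\bar Lt}$. With $\bar P=\hat Q\hat P\hat Q^\top$, the inequality
\eqref{eq:LMI} for $L$ reads $X\bar P+\bar PX^\top\succ0$.

1) This inequality implies $e^{-Xt}\bar Pe^{-X^\top t}\preceq\bar P$. Hence
\[
\|e^{-\bar Lt}\|^{2r}=\|e^{-Xt}\|^2\le\cond(\bar P)\le\cond(\hat P).
\]
Take the supremum over $t$ and apply Theorem~\ref{thm:main}.

2) Choose $L=L_0$ with $\gamma(L)<\gamma^\star(n,k)+\eta$. Set
$\bar P=\int_0^\infty e^{-Xt}e^{-X^\top t}dt$, so that
$X\bar P+\bar PX^\top=I$. The eigenvalues of $\bar P$ lie between
\[
\frac{1}{2r\|L\|}\qquad\text{and}\qquad
\gamma(L)^{2r-2}\int_0^\infty\|e^{-\bar Lt}\|^2dt .
\]
So $\cond(\bar P)^{1/(2r)}\le\gamma^\star(n,k)+\eta$ for large $r$. The matrix
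$\hat P=\hat Q^\top\bar P\hat Q+\|\bar P\|(I-\hat Q^\top\hat Q)$ has the same
condition number and satisfies \eqref{eq:LMI} at $L_0$. The inequality is
strict, so it also holds near $L_0$.
\eop

\end{document}
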